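# Computation of competitive equilibria from value queries for all unimodular demand types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an economy in which producers and consumers with quasilinear preferences trade indivisible commodities. For concave valuations, the unimodular demand types are known to be exactly those that guarantee market-clearing prices. We show that, for every such type, one can decide in polynomial time whether a competitive equilibrium exists, and find one, merely by evaluating the utility and cost functions. We assume that these functions have bounded domains and that the type and one feasible bundle of each agent are given. Quantities may be written in binary. The type need not be given if each agent chooses among 0-1 bundles and the edge directions of the convex hull of its feasible set are known, as they are when all subsets are feasible.

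## 1 Introduction

The subject of this paper is whether a competitive equilibrium with indivisible commodities can be computed efficiently whenever the form of the preferences guarantees that it exists. We work with quasilinear preferences and with value queries, which ask an agent for the utility or cost of one bundle.

The existence question is well understood. Kelso and Crawford (1982) proved existence under the gross substitutes condition. Danilov, Koshevoy and Murota (2001) and Danilov and Koshevoy (2004) extended this to valuations associated with an arbitrary unimodular system of vectors. Baldwin and Klemperer (2019) classified valuations by their *demand type*, the set of directions in which demand can change, and showed that unimodularity of the type is necessary as well as sufficient; see also Tran and Yu (2019). Substitutes, or $\mathrm{M}^\natural$-concave valuations, correspond to one particular unimodular system. Other systems allow complementarities, and some cannot be turned into substitutes by any change of basis.

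Much less is known about computation. Murota and Tamura (2001) treated the $\mathrm{M}^\natural$-concave case by an M-convex submodular flow problem and a shortest path problem; for large quantities, see Iwata, Moriguchi and Murota (2005). These methods depend on an exchange axiom and on a graph, and a general unimodular type has neither. Paes Leme and Wong (2020) compute equilibrium prices for general valuations, but they assume an oracle that solves the agents' optimization problems. The closest result to ours is due to Baldwin, Dütting, Feldman and Schlesinger (2026). They answer such demand queries by value queries for set functions whose demand type is given and has polynomially many vectors.

We give a polynomial time algorithm for all unimodular types. It rests on two results about a single valuation with a bounded domain.

The first concerns large quantities. If the type and a feasible bundle are given, the concave closure of the valuation can be evaluated at any rational point in polynomial time (Theorem 4.5). We approach the point one binary digit at a time, and show that for each digit the closure can bend only at $O(n^2)$ places known in advance, where $n$ is the number of commodities.

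The second concerns unknown types. For a unimodular valuation on 0-1 bundles, every elementary change of demand at a bundle either follows an edge of the feasible region or is the sum of two smaller elementary changes at the same bundle (Theorem 4.1). The relevant part of the type can therefore be discovered by value queries. Thus a single algorithm, told nothing about which commodities are substitutes or complements, solves every market whose valuations are defined on all subsets and have a common unimodular type.

The algorithm uses the ellipsoid method. We do not settle whether the type can be left unknown when agents trade several units of a commodity.

Section 2 describes the model. Section 3 collects facts about unimodular types and explains which assumptions cannot be dropped. Section 4 contains the algorithm and ends with the main theorem.

## 2 The Model

Let $K=\{1,\dots,n\}$ be the set of indivisible commodities, and let $\chi_k$ be the $k$-th unit vector. A *valuation* is a function $f:\mathbf Z^n\to\mathbf Q\cup\{-\infty\}$ whose effective domain $\operatorname{dom}f=\{x\mid f(x)>-\infty\}$ is finite and nonempty. We put
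$$
P_f=\operatorname{conv}(\operatorname{dom}f),\qquad
Q_f(p)=\operatorname{conv}\big(\arg\max_x\,\{f(x)-\langle p,x\rangle\}\big)\quad(p\in\mathbf R^n).
$$
The polytopes $Q_f(p)$ are the *cells* of $f$. They form a polyhedral subdivision of $P_f$; in particular, every face of a cell is a cell.

The *concave closure* $\bar f$ is the least concave function on $P_f$ that majorizes $f$. It is affine on each cell. Its superdifferential is
$$
\partial\bar f(y)=\{p\mid y\in Q_f(p)\}\qquad(y\in P_f).
$$
For a polytope $Q$, we write $\operatorname{lin}Q$ for the linear space parallel to its affine hull. The *tangent cone* of $Q$ at $x\in Q$ is the cone generated by $Q-x$.

We use the economy of Murota and Tamura (2001). Consumers have utilities quasilinear in money, and enough money that their budgets do not bind. Producers maximize profit. It is convenient to treat both as *agents* $i=1,\dots,m$:

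- A consumer with utility function $U$ has the valuation $f_i(x)=U(x)$.
- A producer with cost function $C$ has the valuation $f_i(x)=-C(-x)$.

Let $x^\circ\in\mathbf Z^n$ be the total endowment. A tuple $(x_1,\dots,x_m,p)$ of integer bundles and a price vector is a *competitive equilibrium* if
$$
x_i\in\arg\max_x\,\{f_i(x)-\langle p,x\rangle\}\quad(i=1,\dots,m),\qquad
\sum_i x_i=x^\circ,\qquad p\ge0. \tag{1}
$$

We compare the economy with its convexification
$$
\text{Maximize }\sum_i\bar f_i(y_i)\quad\text{subject to}\quad y_i\in P_{f_i},\quad\sum_i y_i=x^\circ. \tag{2}
$$
Let $O$ be the set of optimal solutions of (2). Let $\Pi$ be the set of minimizers of
$$
\Lambda(p)=\langle p,x^\circ\rangle+\sum_i\max_x\,\{f_i(x)-\langle p,x\rangle\}\qquad(p\in\mathbf R^n).
$$
If (2) is infeasible, there is no equilibrium. Otherwise we have the following standard description.

**Lemma 2.1** *Suppose that (2) is feasible. Then $O$ and $\Pi$ are nonempty, and the following statements hold.*

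(a) *For each $p\in\Pi$, we have $O=\{y\mid y_i\in Q_{f_i}(p)\ (\forall i),\ \sum_i y_i=x^\circ\}$.*

(b) *For each $y\in O$, we have $\Pi=\bigcap_i\partial\bar f_i(y_i)$.*

(c) *$(x_1,\dots,x_m,p)$ is an equilibrium if and only if $x$ is an integer point of $O$, $f_i(x_i)=\bar f_i(x_i)$ for all $i$, $p\in\Pi$ and $p\ge0$.*

**Proof.** For a feasible $y$ and any $p$,
$$
\sum_i\bar f_i(y_i)=\langle p,x^\circ\rangle+\sum_i\{\bar f_i(y_i)-\langle p,y_i\rangle\}\le\Lambda(p).
$$
Equality holds if and only if $y_i\in Q_{f_i}(p)$ for all $i$. By linear programming duality, equality holds for some pair $(y,p)$. It therefore holds exactly on $O\times\Pi$, which gives all three statements. ∎

## 3 Unimodularity

### 3.1 Definitions

Let $D=-D$ be a finite set of nonzero vectors in $\mathbf Z^n$. It is *unimodular* if every linearly independent subset of $D$ extends to a basis of the lattice $\mathbf Z^n$. A unimodular set has at most $n(n+1)$ elements (Heller, 1957).

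A *$D$-polytope* is a polytope with integer vertices whose edges are parallel to vectors of $D$. If $F$ is a face of a $D$-polytope, then $\operatorname{lin}F$ has a basis contained in $D$.

A valuation $f$ is *$D$-concave* if, for each $p$, the set $\arg\max_x\{f(x)-\langle p,x\rangle\}$ consists of all the integer points of a $D$-polytope. In the language of Baldwin and Klemperer (2019), $f$ is a concave valuation of demand type $D$. Since the cells subdivide $P_f$, this has three consequences:

- $P_f$ is a $D$-polytope;
- $\operatorname{dom}f=P_f\cap\mathbf Z^n$;
- $f=\bar f$ on $\operatorname{dom}f$.

In the rest of this subsection $D$ is unimodular. The lemmas belong to the theory of Danilov and Koshevoy (2004), and we include proofs in the form that we need.

**Lemma 3.1** *Let $B\subseteq D$ be linearly independent, and let $z=\sum_{b\in B}\lambda_b b$ be an integer vector. Then all $\lambda_b$ are integers. If $z\in D$, then all $\lambda_b$ belong to $\{0,\pm1\}$.*

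**Proof.** The first assertion holds because $B$ extends to a lattice basis. If $z\in D$ and $\lambda_b\ne0$, apply it to the vector $b$ and the independent set $(B\setminus\{b\})\cup\{z\}$. This shows that $1/\lambda_b$ is also an integer. ∎

Let $P$ be a $D$-polytope, let $x\in P$ be an integer point, and let $b_1,\dots,b_r\in D$ be a basis of $\operatorname{lin}P$. By Lemma 3.1, the map $u\mapsto x+\sum_j u_jb_j$ identifies $\mathbf Z^r$ with the integer points of the affine hull of $P$. It identifies $D\cap\operatorname{lin}P$ with a unimodular set that contains the unit vectors. We call $u$ *adapted coordinates* for $P$.

**Lemma 3.2** *Suppose that $D$ contains the unit vectors. Then every $D$-polytope is defined by inequalities $\langle a,x\rangle\le\beta$ in which $\beta\in\mathbf Z$ and $\langle a,d\rangle\in\{0,\pm1\}$ for all $d\in D$. In particular, $a\in\{0,\pm1\}^n$.*

**Proof.** Let $B\subseteq D$ be a basis of $\mathbf R^n$. By Lemma 3.1, every vector $a$ of the dual basis has the stated property.

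If $B$ contains a basis of $\operatorname{lin}Q$, then some of these dual vectors give equations for the affine hull of $Q$. If that basis of $\operatorname{lin}Q$ contains a basis of $\operatorname{lin}F$ for a facet $F$ of $Q$, then one more dual vector gives, up to sign, an inequality for $F$. The right-hand sides are integers because the vertices are integral. ∎

**Lemma 3.3** *Let $x$ be an integer point of a $D$-polytope $Q$. A vector $d\in D$ lies in the tangent cone of $Q$ at $x$ if and only if $x+d\in Q$. These vectors generate the tangent cone.*

**Proof.** Use adapted coordinates for $Q$ and the inequalities of Lemma 3.2. Let $d\in D$ lie in the tangent cone. An inequality that is tight at $x$ remains valid at $x+d$. Any other inequality has slack at least one at $x$, so it also remains valid. Hence $x+d\in Q$. The converse is clear.

Let $F$ be the smallest face containing $x$, and let $v$ be a vertex of $F$. The tangent cone at $x$ is the sum of $\operatorname{lin}F$ and the tangent cone at $v$. Both are generated by vectors of $D$. ∎

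**Lemma 3.4** *Let $Q_1,\dots,Q_m$ be polytopes with integer vertices, let $z\in\mathbf Z^n$, and let $y$ be a vertex of*
$$
\Big\{(y_1,\dots,y_m)\ \Big|\ y_i\in Q_i\ (\forall i),\ \sum_i y_i=z\Big\}.
$$
*Then $y_i$ is a vertex of $Q_i$ for all but at most $n$ indices $i$. If all $Q_i$ are $D$-polytopes, then $y$ is integral.*

**Proof.** Let $F_i$ be the smallest face of $Q_i$ containing $y_i$. The sum of the spaces $\operatorname{lin}F_i$ is direct, since a dependence among them would let us move $y$ in two opposite directions. This proves the first assertion.

For the second, take a vertex $v_i$ of $F_i$ and a basis $B_i\subseteq D$ of $\operatorname{lin}F_i$. The vector $\sum_i(y_i-v_i)=z-\sum_i v_i$ is integral. By Lemma 3.1 it has integer coefficients in the independent set $\bigcup_i B_i$. Hence each $y_i-v_i$ is integral. ∎

Taking $m=2$, $z=0$ and $Q_2=-Q'$, we see that the intersection of two $D$-polytopes $Q_1$ and $Q'$ has integer vertices.

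Let $f$ be $D$-concave and let $x\in\operatorname{dom}f$. A *neighbor list* at $x$ is a set $N(x)\subseteq\{d\in D\mid x+d\in\operatorname{dom}f\}$ with the following property:

(N) If $Q$ is $P_f$ or a cell containing $x$, then $\{d\in N(x)\mid x+d\in Q\}$ generates the tangent cone of $Q$ at $x$.

By Lemma 3.3, the set of all $d\in D$ with $x+d\in\operatorname{dom}f$ is a neighbor list.

**Lemma 3.5** *For any neighbor list $N(x)$,*
$$
\partial\bar f(x)=\{p\mid\langle p,d\rangle\ge f(x+d)-f(x)\quad(\forall d\in N(x))\}.
$$

**Proof.** The inequalities are clearly necessary. Suppose that $p$ satisfies them. On each cell containing $x$, the function $\bar f-\langle p,\cdot\rangle$ is affine, and by (N) it is maximized at $x$. These cells cover a neighborhood of $x$ in $P_f$. By concavity, $x$ is a global maximizer. ∎

### 3.2 Polytopes given by oracles

We use two known algorithmic results. A *separation oracle* for a polytope $Q$ takes a rational point $y$. It either confirms that $y\in Q$ or returns a vector $g$ with $\langle g,x\rangle>\langle g,y\rangle$ for all $x\in Q$. As usual, the answers of an oracle are required to have size bounded by a fixed polynomial in the sizes of the input and the query.

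**Theorem 3.6 (Grötschel, Lovász and Schrijver, 1988, Chapter 6)** *Let $Q$ be a rational polytope, and suppose that a bound on the encoding length of its vertices is given in unary. Given either a separation oracle or a linear optimization oracle for $Q$, each of the following can be done in oracle-polynomial time:*

(a) *separation and linear optimization over $Q$;*

(b) *finding a vertex of $Q$, or reporting that $Q$ is empty;*

(c) *writing a given rational point of $Q$ as a convex combination of vertices.*

**Theorem 3.7 (Frank and Tardos, 1987)** *Given $g\in\mathbf Q^r$ and a positive integer $T$, one can find in polynomial time a vector $\tilde g\in\mathbf Z^r$ with the following two properties. Its encoding length is polynomial in $r$ and $\log T$ alone. For every $b\in\mathbf Z^r$ with $\|b\|_1<T$, the numbers $\langle\tilde g,b\rangle$ and $\langle g,b\rangle$ have the same sign.*

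### 3.3 Unimodular demand types in economics

Lemmas 2.1 and 3.4 contain the sufficiency part of the existence theorem of Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019). If all valuations are $D$-concave for one unimodular $D$ and (2) is feasible, then (1) can be satisfied, except possibly for the condition $p\ge0$.

The $\mathrm{M}^\natural$-concave valuations correspond to $D=\{\pm\chi_k\}\cup\{\chi_k-\chi_l\mid k\ne l\}$. Many other types occur even when all subsets are feasible. For example, regard the commodities as the arcs of a directed tree, and let the value of a set of arcs be a sum of concave functions of the net inflows at the nodes. This valuation is $D$-concave for the set $D$ of signed incidence vectors of paths in the tree. Demand may then change along a whole path at once. Cographic systems of nonplanar graphs give unimodular types that are not equivalent to substitutes in any basis.

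One obstacle to computation is that a general type, unlike that of substitutes, is not preserved when bundles are restricted to a box. Let $\mathbf 1$ be the all-one vector and $D=\{\pm\chi_1,\dots,\pm\chi_n,\pm\mathbf 1\}$. The parallelepiped spanned by $\chi_1,\dots,\chi_{n-1},\mathbf 1$ is a $D$-polytope. Its intersection with $[0,1]^n$ is a pyramid over an $(n-1)$-cube, which has $2^{n-1}$ edge directions at its apex. Thus we cannot handle large quantities by restricting to a unit cube and applying an algorithm for set functions with few edge directions.

The following examples show what cannot be achieved with polynomially many value queries.

*Some information about the domain is needed.* Let $v\in\{0,1\}^n$ be a hidden nonzero vector. One agent has the domain $\{0,v\}$ and another has $\{0,-v\}$. Each values its nonzero bundle at $1$ and the zero bundle at $0$, and $x^\circ=0$. The common type $\{\pm v\}$ is unimodular, but finding the equilibrium amounts to finding $v$.

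*Knowing the domain is not enough without unimodularity.* A valuation on $\{0,1\}^n$ may be $1$ at one hidden bundle and $0$ elsewhere.

*Unimodularity of each agent separately does not make existence easy to decide.* Partition $K$ into pairs and let $x^\circ=\mathbf 1$. For each pair, one agent accepts either the pair or nothing. A further agent accepts exactly the bases of a matroid. All accepted bundles have value $0$. An equilibrium exists if and only if some base is a union of pairs. Deciding this requires exponentially many queries (Lovász, 1981; Jensen and Korte, 1982).

## 4 Computation of equilibria

We now describe the algorithm. Each valuation $f$ is given by a value oracle, a bundle in $\operatorname{dom}f$, and an integer $L\ge2$ with $\operatorname{dom}f\subseteq[-L,L]^n$. We assume that one of the following holds.

(A) $f$ is $D$-concave for a unimodular set $D$ that is given as a list.

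(B) $f$ is $D$-concave for some unimodular set $D$ that is not given. The domain lies in an integer translate of $\{0,1\}^n$, and we are given a list $E$ of integer vectors that contains $\pm(v-u)$ for every edge $[u,v]$ of $P_f$.

When $\operatorname{dom}f=\{0,1\}^n$, the list in (B) is just $E=\{\pm\chi_1,\dots,\pm\chi_n\}$.

The *size* of an instance is the total binary encoding length of the explicit data. It does not include the values returned by the oracles. We call a procedure *efficient* if

- its number of value queries is polynomial in the size, and
- its running time is polynomial in the size and in the largest encoding length of a finite value.

We first compute neighbor lists. We then use them to optimize over a cell, to evaluate the concave closure, and finally to solve (2).

### 4.1 Finding neighbor lists

Under (A), a neighbor list is obtained by $|D|$ queries. Under (B), call $v$ an *edge vector at $x$* if the segment $[x,x+v]$ is a one-dimensional cell. Every integer point of $P_f$ or of a cell is now a vertex of it, and every edge of these polytopes is a cell. Edge vectors have entries in $\{0,\pm1\}$, so they belong to $D$. Hence the edge vectors at $x$ form a neighbor list.

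There are up to $2^n-1$ candidates for an edge vector at $x$. The next theorem reduces them to polynomially many.

**Theorem 4.1** *Let $f$ be $D$-concave for a unimodular $D$, with domain in an integer translate of $\{0,1\}^n$. Let $v$ be an edge vector at $x$, and suppose that $[x,x+v]$ is not an edge of $P_f$. Then $v=d+d'$, where $d$ and $d'$ are edge vectors at $x$ with disjoint supports.*

**Proof.** By translating and reflecting coordinates, we may assume that $x=0$ and $\operatorname{dom}f\subseteq\{0,1\}^n$. Let $F$ be the smallest face of $P_f$ containing $v/2$. Then $\dim F\ge2$. Moreover $F\subseteq\{y\mid0\le y\le v\}$, because this box is a face of the unit cube.

Consider a two-dimensional cell in $F$ that contains $[0,v]$, and let $d$ be a third vertex of it. The only 0-1 vectors in the plane spanned by $d$ and $v$ are $0$, $d$, $v-d$ and $v$. The points $d$ and $v-d$ lie on opposite sides of the line through $0$ and $v$. Since $[0,v]$ is an edge of the cell, the cell is the triangle with vertices $0,d,v$. Thus $d$ is an edge vector at $0$, and
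$$
d\in D,\qquad v-d\in D. \tag{3}
$$
Let $S$ be the set of the vectors $d$ obtained from all these triangles.

The point $v/2$ lies in the relative interior of $F$. The cells in $F$ that contain $[0,v]$ cover a neighborhood of it in $F$. Their tangent cones at $v/2$, taken modulo $\mathbf Rv$, therefore cover the nonzero space $\operatorname{lin}F/\mathbf Rv$. Each of these cones is pointed, and its extreme rays come from the two-dimensional cells containing $[0,v]$. Consequently the image of $S$ positively spans $\operatorname{lin}F/\mathbf Rv$.

It follows that there is a relation
$$
\lambda_1d_1+\dots+\lambda_sd_s\in\mathbf Rv,\qquad\lambda_j>0,\quad d_j\in S .
$$
Choose one with $s$ minimum. Then $s\ge2$, and $d_1,\dots,d_{s-1},v$ are linearly independent. Indeed, a dependence among them could be used to remove a term from the relation while keeping the coefficients nonnegative and $\lambda_s$ unchanged.

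Apply Lemma 3.1 to $d_s$ and this independent set. It shows that all $\lambda_j$ are equal and that $d_1+\dots+d_s=\mu v$ with $\mu\in\{0,\pm1\}$. The $d_j$ are nonzero and nonnegative, so $\mu=1$. Passing to complements, we obtain
$$
v-d_s=(s-1)\,v-\sum_{j<s}(v-d_j).
$$
By (3), all vectors in this identity belong to $D$, and $v,\ v-d_1,\dots,v-d_{s-1}$ are linearly independent. Lemma 3.1 gives $s-1\le1$. Hence $v=d_1+d_2$. The supports are disjoint because $v$ is a 0-1 vector. ∎

**Theorem 4.2** *Under (A) or (B), a neighbor list at a given $x\in\operatorname{dom}f$ can be computed efficiently. Under (B), $|E|+O(n^4)$ value queries suffice.*

**Proof.** Only (B) needs an argument. Put $\delta(d)=f(x+d)-f(x)$. For $j=1,\dots,n$ we compute the set $N_j$ of edge vectors at $x$ whose support has at most $j$ elements, starting from $N_0=\emptyset$.

Let $v$ have support of size $j$, with $x+v\in\operatorname{dom}f$. We claim that $v$ is an edge vector if and only if
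$$
\delta(v)>\max\Big\{\sum_{d\in N_{j-1}}\lambda_d\,\delta(d)\ \Big|\ \sum_{d\in N_{j-1}}\lambda_d\,d=v,\ \lambda\ge0\Big\}, \tag{4}
$$
where the maximum over the empty set is $-\infty$.

Suppose that $[x,x+v]=Q_f(p)$. Then $\delta(v)=\langle p,v\rangle$, whereas $\delta(d)<\langle p,d\rangle$ for all $d\in N_{j-1}$. This gives (4).

Suppose instead that $v$ is not an edge vector. For small $\varepsilon>0$, take a cell containing $[x,x+\varepsilon v]$. Intersect it with the face of the cube on which the coordinates outside the support of $v$ agree with $x$. The result is again a cell. All its edge vectors at $x$ differ from $v$, so they have smaller support and lie in $N_{j-1}$. Write $v=\sum\lambda_dd$ as a nonnegative combination of them. Then $\sum\lambda_d\delta(d)$ is the derivative of $\bar f$ at $x$ in the direction $v$. By concavity it is at least $\delta(v)$, so (4) fails.

By Theorem 4.1, it is enough to apply the linear programming test (4) to the vectors of $E$ and to the sums of two vectors of $N_{j-1}$. All the sets $N_j$ lie in $D$, and $|D|\le n(n+1)$. Hence only $O(n^4)$ different sums are ever queried. ∎

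### 4.2 Optimization over a cell

The next lemma uses the parametric simplex method of Gass and Saaty (1955). That few edge directions make such a method efficient is a known idea; see Onn and Rothblum (2004) and Baldwin, Dütting, Feldman and Schlesinger (2026).

**Lemma 4.3** *Assume (A) or (B). Let $Q$ be $P_f$, or a cell $Q_f(q)$ with $q$ rational, and let an integer point of $Q$ be given. Then a rational linear function $\langle c,\cdot\rangle$ can be maximized over $Q$ efficiently. The bound on the number of value queries does not depend on $q$.*

**Proof.** One value query decides whether an integer point belongs to $Q$. For a cell, we compare its value of $f-\langle q,\cdot\rangle$ with that of the given point. Hence we can compute
$$
N_Q(x)=\{d\in N(x)\mid x+d\in Q\}.
$$
We can also find the last integer point of $Q$ on the ray from $x$ in a direction $d\in N_Q(x)$, by binary search with $O(\log L)$ queries.

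We first reach a vertex. Under (B) we are already at one. Under (A), Lemma 3.3 shows that $x$ fails to be a vertex exactly when $x\pm d\in Q$ for some $d\in D$. In that case we move to the last integer point in the direction $d$. By Lemma 3.3, $d$ is not in the tangent cone at the new point. The smallest face containing the current point therefore loses dimension, and at most $n$ moves are made.

At the vertex $x$, find by linear programming a vector $c_0$ with $\langle c_0,d\rangle<0$ for all $d\in N_Q(x)$. For $d\in D$ with $\langle c,d\rangle>0$ and $\|d\|_\infty\le2L$, put
$$
t(d)=-\frac{\langle c_0,d\rangle}{\langle c,d\rangle}.
$$
We may assume that these numbers are distinct. For this it suffices to add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ to $c_0$, with $\varepsilon$ sufficiently small and of polynomial encoding length. This step does not require knowledge of $D$.

We maintain a number $\tau$, initially $0$, such that the current vertex $x$ is the unique maximizer of $c_0+tc$ for all $t$ slightly larger than $\tau$.

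If no $d\in N_Q(x)$ has $\langle c,d\rangle>0$, then $x$ maximizes $c$ by (N). Otherwise choose such a $d$ with $t(d)$ minimum. Then $t(d)>\tau$. The vector $c_0+t(d)c$ is orthogonal to $d$ and has negative inner product with every other element of $N_Q(x)$. By (N), its maximizers form the edge leaving $x$ in the direction $d$. We move to the other end of this edge and put $\tau=t(d)$, which restores the invariant.

Since $\tau$ increases strictly, no direction is used twice. There are at most $n(n+1)$ moves. ∎

Thus all operations of Theorem 3.6 are available for $P_f$, and for every cell $Q_f(q)$ of which one integer point is known.

### 4.3 Evaluation of the concave closure

A *certificate* for $y\in P_f$ is a list of points $x^1,\dots,x^r\in\operatorname{dom}f$ and positive numbers $\lambda_1,\dots,\lambda_r$ with sum one, such that
$$
y=\sum_j\lambda_jx^j,\qquad\bar f(y)=\sum_j\lambda_jf(x^j).
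$$
For a certificate, $y$ maximizes $\bar f-\langle p,\cdot\rangle$ if and only if every $x^j$ does. By Lemma 3.5,
$$
\partial\bar f(y)=\{p\mid\langle p,d\rangle\ge f(x^j+d)-f(x^j)\quad(j=1,\dots,r,\ d\in N(x^j))\}. \tag{5}
$$
A certificate therefore gives both $\bar f(y)$ and an explicit description of $\partial\bar f(y)$. An integer point of $P_f$ is its own certificate. Certificates can be carried along any segment on which $\bar f$ does not bend.

**Lemma 4.4** *Assume (A) or (B). Let $z,z'\in P_f$ be rational points such that $\bar f$ is affine on $[z,z']$. From a certificate for $z$, a certificate for $z'$ can be computed efficiently. Its encoding length is polynomial in $n$, $\log L$ and the encoding length of $z'$.*

**Proof.** Using (5), find a vector $q$ that minimizes $\langle q,z'-z\rangle$ over $\partial\bar f(z)$. Since $\bar f$ is polyhedral and concave, the minimum is attained and equals the derivative of $\bar f$ at $z$ in the direction $z'-z$ (Rockafellar, 1970, Theorem 23.10). By hypothesis this derivative is $\bar f(z')-\bar f(z)$. Hence
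$$
\bar f(z')-\langle q,z'\rangle=\bar f(z)-\langle q,z\rangle,
$$
so $z'\in Q_f(q)$.

The same cell contains the integer point $x^1$ of the old certificate. By Lemma 4.3 and Theorem 3.6 (c), we can write $z'$ as a convex combination of vertices of this cell. By Carathéodory's reduction we may take these vertices affinely independent. They form the required certificate. ∎

It remains to join an integer point to the given point by polynomially many such segments.

**Theorem 4.5** *Under (A) or (B), one can efficiently decide whether a rational point $y$ belongs to $P_f$ and, if it does, compute a certificate for $y$.*

**Proof.** Membership is decided by Lemma 4.3 and Theorem 3.6. Assume that $y\in P_f$, and that $P_f$ is not a single point.

By (N), the neighbor list at the given feasible bundle spans $\operatorname{lin}P_f$. Choose a basis from this list and pass to adapted coordinates. Encoding lengths grow only polynomially, and oracle calls can be translated back to the original coordinates. We may thus assume that $D$ contains the unit vectors. We continue to write $n$ for the dimension.

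Let $M$ be a common denominator of the coordinates of $y$, and let $k$ be the least integer with $2^k>nM$. For $j=0,1,\dots,k$, define the box
$$
R_j=\{x\mid\lfloor2^jy\rfloor\le2^jx\le\lceil2^jy\rceil\},
$$
where rounding is coordinatewise. These boxes are nested and contain $y$. Compute a vertex $y^j$ of $P_f\cap R_j$ by Theorem 3.6.

Both $2^jP_f$ and $2^jR_j$ are $D$-polytopes, so their intersection has integer vertices by Lemma 3.4. Therefore
$$
y^j\in2^{-j}\mathbf Z^n,\qquad\|y^j-y^{j-1}\|_\infty\le2^{1-j}\ \ (j\ge1),\qquad\|y-y^k\|_\infty\le2^{-k}. \tag{6}
$$
In particular $y^0$ is an integer point of $P_f$. We carry its certificate along the polygonal path $y^0,y^1,\dots,y^k,y$.

Consider any segment $[u,u']$ in $P_f$. Its intersections with the cells are intervals that cover it. Suppose that $\bar f$ bends at $u+t(u'-u)$, where $0<t<1$. Then this point is an end of one of the intervals. By Lemma 3.2 there are $a\in\{0,\pm1\}^n$ and $\beta\in\mathbf Z$ such that
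$$
\langle a,u\rangle+t\,\langle a,u'-u\rangle=\beta,\qquad\langle a,u'-u\rangle\ne0. \tag{7}
$$

For $u=y^{j-1}$ and $u'=y^j$, equation (7) gives
$$
t=\frac{2^j\beta-\langle a,2^jy^{j-1}\rangle}{\langle a,2^j(y^j-y^{j-1})\rangle}.
$$
By (6), the numerator and denominator are integers, and the denominator has absolute value at most $2n$. We divide the segment at all fractions in $[0,1]$ with denominator at most $2n$. This gives $O(n^2)$ pieces, and $\bar f$ is affine on each of them.

For $u=y$ and $u'=y^k$, equations (6) and (7) would give
$$
0<|\beta-\langle a,y\rangle|\le n2^{-k}<1/M.
$$
This is impossible, because $M\langle a,y\rangle$ is an integer. Hence $\bar f$ is affine on the last segment.

Altogether we apply Lemma 4.4 $O(n^2\log(2nM))$ times, at points of polynomial encoding length. ∎

### 4.4 Allocations and prices

We can now solve the convexified problem. At this stage different agents may have different unimodular types.

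**Theorem 4.6** *Suppose that each $f_i$ satisfies (A) or (B), with its own unimodular set $D_i$. Then one can efficiently either report that (2) is infeasible, or compute a vertex $y$ of $O$ and a system of linear inequalities defining $\Pi$. For every $p\in\Pi$, all but at most $n$ of the vectors $y_i$ are integer bundles demanded at $p$.*

**Proof.** Every cell has integer vertices in $[-L,L]^n$, so it is defined by inequalities of polynomial encoding length. By Lemma 2.1 (a), the vertices of $O$ have encoding length bounded by a known polynomial in the size. This bound does not involve the values of the $f_i$.

We construct a separation oracle for $O$. Let $y=(y_1,\dots,y_m)$ be a rational point. If $\sum_iy_i\ne x^\circ$, a violated equation separates $y$ from $O$. If $y_i\notin P_{f_i}$ for some $i$, we use separation over $P_{f_i}$.

Otherwise $y$ is feasible for (2). Compute a certificate for each $y_i$ by Theorem 4.5. Using (5), test whether $\bigcap_i\partial\bar f_i(y_i)$ is nonempty. By the proof of Lemma 2.1, this holds if and only if $y\in O$.

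If it fails, choose any $q_i\in\partial\bar f_i(y_i)$ for each $i$ and put $g=(q_1,\dots,q_m)$. For every $x\in O$,
$$
\langle g,x-y\rangle\ \ge\ \sum_i\bar f_i(x_i)-\sum_i\bar f_i(y_i)\ >\ 0 .
$$
Thus $g$ separates $y$ from $O$.

The encoding length of $g$ depends on the values, so we shorten it. For each vertex $x$ of $O$, some positive multiple of $x-y$ is an integer vector of $\ell_1$-norm less than $T$. Here $\log T$ can be taken polynomial in the size and the encoding length of $y$. Replace $g$ by the vector $\tilde g$ of Theorem 3.7. It still separates $y$ from $O$, and its encoding length is bounded independently of the values.

Theorem 3.6 (b) now finds a vertex $y$ of $O$, or reports that $O$ is empty, which means that (2) is infeasible. The number and length of its queries are polynomial in the size. Lemma 2.1 (b) and (5) give the inequalities for $\Pi$. The last assertion follows from Lemmas 2.1 (a) and 3.4. ∎

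By Lemma 2.1 (c), whenever such an economy has an equilibrium, $\Pi\cap\mathbf R^n_+$ is its set of equilibrium prices. So the prices can be computed even in cases where, by the last example of Section 3.3, existence cannot be decided efficiently.

If the types are unimodular together, we obtain the allocation as well. This is our main result.

**Theorem 4.7** *Suppose that each valuation $f_i$ satisfies (A) or (B) with a set $D_i$, and that $D=\bigcup_iD_i$ is unimodular. Then one can decide whether a competitive equilibrium exists. If it does, one can compute an equilibrium allocation $(x_1,\dots,x_m)$ and an equilibrium price vector. The set of all equilibrium price vectors is*
$$
\Big\{p\ge0\ \Big|\ \langle p,d\rangle\ge f_i(x_i+d)-f_i(x_i)\quad(i=1,\dots,m,\ d\in N_i(x_i))\Big\}, \tag{8}
$$
*where $N_i(x_i)$ is the neighbor list of agent $i$ given by Theorem 4.2.*

*The number of value queries is polynomial in $n$, $m$, $\log L$ and the encoding lengths of $x^\circ$ and of the given lists. The running time is polynomial in these quantities and in the largest encoding length of a finite value.*

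*In particular, if all valuations have the domain $\{0,1\}^n$ and are $D$-concave for a common unimodular $D$, then the algorithm needs no information about $D$.*

**Proof.** Apply Theorem 4.6. If (2) is infeasible, there is no equilibrium. Otherwise we obtain a vertex $x$ of $O$.

All cells are $D$-polytopes, so $x$ is integral by Lemmas 2.1 (a) and 3.4. Hence $f_i(x_i)=\bar f_i(x_i)$ for all $i$. By Lemmas 2.1 (b) and 3.5, the set (8) equals $\Pi\cap\mathbf R^n_+$.

By Lemma 2.1 (c), an equilibrium exists if and only if this set is nonempty, and each of its points forms an equilibrium with $x$. One linear program decides this and finds such a point. ∎
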